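\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}_n}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\av}{\mathbf{a}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Optimality of Exact Maximum Likelihood\\
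for General Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main results of \citet{TYZ}. Consider a
stationary Gaussian series with unknown mean whose spectral density behaves like
$|\omega|^{-\alpha}$ at the origin, for any $\alpha<1$. Then the exact maximum
likelihood estimator (MLE) of all parameters is consistent and asymptotically
normal, and the model is locally asymptotically normal (LAN). Earlier proofs rest
on approximation theorems for traces of products of Toeplitz matrices and their
inverses. We replace these theorems by an elementary inequality for polynomials.
The only result on Toeplitz matrices that we quote is Szeg\H{o}'s first limit
theorem. The argument requires no smoothness of the spectral density in the
frequency variable.
\end{abstract}

\section{Introduction}

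Stationary Gaussian models with a pole or a zero of the spectral density at the
origin are standard tools in economics, finance and hydrology. A pole describes
long memory, as in the ARFIMA model \citep{Granger,Hosking}. A zero describes
anti-persistence, which arises from over-differencing and in the increments of
rough volatility \citep{GJR}. In applications neither the type of memory nor the
mean is known, so likelihood theory has to cover all of these cases at once.

That theory was built in stages. \citet{Hannan} treated short memory.
\citet{Yajima} and \citet{D89,D06} treated long memory, and \citet{LRR} reached
the whole stationary range. When the mean is unknown, these papers insert a
preliminary estimator of it into the likelihood. \citet{CGLL} proved the LAN
property for centered processes, and \citet{CM} extended it to centered arrays.
For the mean itself, \citet{Adenstedt} found the asymptotic variance of the best
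linear unbiased estimator, which presupposes a known covariance; see
\citet{Ginovyan} for a survey. \citet{TYZ}, henceforth TYZ, joined these lines of
work. Their Theorems 2.1--2.3 state that the joint maximizer of the likelihood is
consistent and asymptotically normal and that the non-centered model is LAN.

The proofs available in this generality are long, and much of their length lies
in quoted results. TYZ use the trace approximation of \citet{LRR}, which depends
on a theorem of \citet{LP} whose proof was repaired by \citet{T24}. They also use
the norm bound in Lemma 5.3 of \citet{D89}, in whose proof \citet{CM} report and
correct an error. To these they add a Sobolev embedding, cumulant estimates, and
moment bounds for three derivatives of the generalized least squares mean.

We prove the three theorems without any of these tools. The proof has three
ingredients. First, a Nikol'skii-type inequality, proved in a few lines, bounds
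every trace and operator norm that occurs (Lemma~\ref{lem:key}). It also reduces
the limit of the Fisher information to Szeg\H{o}'s theorem. Second, one matrix
identity expands the log-likelihood on a fixed neighborhood of the true value,
with a remainder controlled by a single random variable. No uniform law of large
numbers is then needed. Third, maximizing over the mean amounts to differencing
the data, and the differenced model satisfies the same assumptions as the
original one. Several of the individual devices are classical, and
Section~\ref{sec:compare} gives their sources.

Section~\ref{sec:main} states the results and compares the proofs,
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion}
concludes. The theorems are proved in Appendix~\ref{app:theorems}, using two
propositions that are proved in Appendix~\ref{app:lemmas}.

\section{The Exact MLE and Its Asymptotic Properties}\label{sec:main}

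\subsection{Notation and the Estimator}

Let $\Theta_\xi\subset\R^{p-1}$ be a bounded convex set with nonempty interior,
not necessarily closed, and let $\Theta=\Theta_\xi\times(0,\infty)$. We write
$\theta=(\xi,\sigma)\in\Theta$ and $\vartheta=(\theta,\mu)\in\Theta\times\R$.
Integrals are over $\omega\in[-\pi,\pi]$ with respect to Lebesgue measure. For an
even integrable function $g$, let $\Sigma_n(g)$ be the $n\times n$ matrix with
entries $\int e^{i(j-k)\omega}g$. Thus, for $x,y\in\R^n$,
\begin{equation}\label{eq:form}
x^\top\Sigma_n(g)y=\int P_x\overline{P_y}\,g,
\qquad P_x(\omega):=\sum_{j=1}^n x_je^{i(j-1)\omega}.
\end{equation}
In particular, $g\le g'$ implies $\Sigma_n(g)\le\Sigma_n(g')$. For $g>0$ a.e., put
$\kappa_n(g):=\one^\top\Sigma_n(g)^{-1}\one$, where $\one=(1,\dots,1)^\top$.

Under $\P^n_\vartheta$, the vector $\X=(X_1,\dots,X_n)^\top$ is a sample from a
stationary Gaussian series with mean $\mu$ and spectral density
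$s_\theta=\sigma^2s_\xi$. Its log-likelihood is
\[
\ell_n(\theta,\mu)=-\frac n2\log(2\pi)-\frac12\log\det\Sigma_n(s_\theta)
-\frac12(\X-\mu\one)^\top\Sigma_n(s_\theta)^{-1}(\X-\mu\one).
\]
The \emph{exact MLE}
$\widehat\vartheta_n=(\widehat\theta_n,\widehat\mu_n)
=(\widehat\xi_n,\widehat\sigma_n,\widehat\mu_n)$
is any measurable maximizer of $\ell_n$ over $\Theta\times\R$. We show that a
maximizer exists with probability tending to one; elsewhere
$\widehat\vartheta_n$ is arbitrary. The true value
$\vartheta_0=(\theta_0,\mu_0)=(\xi_0,\sigma_0,\mu_0)$ is an interior point. All
stochastic statements refer to $\P=\P^n_{\vartheta_0}$, and $\Rightarrow$ denotes
convergence in law.

\subsection{Consistency and Asymptotic Normality}

\begin{assumption}\label{as:1}
\begin{enumerate}
\item[(a)] Each $s_\xi$ is even and measurable. For $\omega\ne0$, the map
$\xi\mapsto s_\xi(\omega)$ is continuous on $\Theta_\xi$ and three times
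continuously differentiable in its interior.
\item[(b)] There is a continuous $\alpha:\Theta_\xi\to(-\infty,1)$ and, for every
$\iota>0$, a constant $C_\iota$ such that for all $\xi$ and $0<|\omega|\le\pi$,
\[
s_\xi(\omega)\ge C_\iota^{-1}|\omega|^{-\alpha(\xi)+\iota},\qquad
|\partial_\xi^ks_\xi(\omega)|\le C_\iota|\omega|^{-\alpha(\xi)-\iota}
\quad(k=0,1,2,3).
\]
\item[(c)] If $\xi\ne\xi_0$ lies in the closure $\overline\Theta_\xi$, then
$s_\xi/s_{\xi_0}$ is not a.e.\ constant.
\end{enumerate}
\end{assumption}

Part (c) makes sense because (a), (b) with $\iota=1/4$, and convexity give
\begin{equation}\label{eq:lip}
|\log s_\xi(\omega)-\log s_{\xi'}(\omega)|\le C|\xi-\xi'|\,|\omega|^{-1/2},
\end{equation}
so the family extends continuously to $\overline\Theta_\xi$. Parts (a) and (b) are
the regularity conditions of TYZ with all conditions on derivatives in $\omega$
removed. Part (c) is their identifiability condition; see Remark~\ref{rem:ident}.

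\begin{assumption}\label{as:2}
With $\psi:=\partial_\theta\log s_\theta|_{\theta=\theta_0}$, the matrix
$\F:=\frac1{4\pi}\int\psi\psi^\top$ is invertible.
\end{assumption}

\begin{theorem}\label{thm:1}
Under Assumptions~\ref{as:1} and \ref{as:2}, $\widehat\theta_n\to\theta_0$ in
probability and $\sqrt n(\widehat\theta_n-\theta_0)\Rightarrow\Nor_p(0,\F^{-1})$.
\end{theorem}

The two assertions are proved in Sections~\ref{sec:consistency} and
\ref{sec:normality}. An explicit rate for the mean needs one more condition.

\begin{assumption}\label{as:3}
With $\alpha_0:=\alpha(\xi_0)$, there is $c_0>0$ such that
$s_{\xi_0}(\omega)\sim c_0|\omega|^{-\alpha_0}$ as $\omega\to0$.
\end{assumption}

Let $\mathrm B$ be the beta function, and set
\begin{equation}\label{eq:I}
\Phi_n:=\diag\bigl(n^{-1/2}I_p,\,n^{-(1-\alpha_0)/2}\bigr),\qquad
\I:=\diag(\F,\I_\mu),\qquad
\I_\mu:=\frac{\mathrm B(1-\alpha_0/2,1-\alpha_0/2)}
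{2\pi\sigma_0^2c_0\,\Gamma(1-\alpha_0)}.
\end{equation}
The normalized score and observed information are
$\zeta_n:=\Phi_n\partial_\vartheta\ell_n(\vartheta_0)$ and
$\I_n:=-\Phi_n\partial_\vartheta^2\ell_n(\vartheta_0)\Phi_n$.

\begin{theorem}\label{thm:2}
Under Assumptions~\ref{as:1}--\ref{as:3}, $\I_n\to\I$ in probability and
\[
\Phi_n^{-1}(\widehat\vartheta_n-\vartheta_0)
=\I_n^{-1}\mathbf 1_{\{\det\I_n>0\}}\,\zeta_n+o_\P(1)
\Rightarrow\Nor_{p+1}(0,\I^{-1}).
\]
\end{theorem}

The proof is in Section~\ref{sec:joint}.

\begin{remark}
The constant $\I_\mu$ is the reciprocal of the variance in Proposition A.1 of TYZ.
The last entry of the information matrix in their equation (4) is misprinted: for
white noise with variance $\sigma_0^2$ it gives $\sigma_0^2$ instead of
$\sigma_0^{-2}$.
\end{remark}

\begin{remark}\label{rem:ident}
TYZ state identifiability on $\Theta$ and later treat $\Theta_\xi$ as compact. For
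compact $\Theta_\xi$, their condition is Assumption~\ref{as:1}(c). For open
$\Theta_\xi$, the boundary cannot be left out. To see this, take
\[
s_\xi(\omega)=\exp(2\sin\xi\cos\omega+\sin2\xi\cos2\omega),
\qquad \xi\in(-\pi,\pi),\quad\xi_0=0.
\]
This family is smooth and identifiable, but $s_\xi\to s_0$ as $\xi\to\pm\pi$.
Modulo $2\pi$, each of the arcs $|\xi|\le\pi/2$ and $|\xi-\pi|\le\pi/2$ contains
the true law and satisfies our assumptions. Their tangents
$2\cos2\omega\pm2\cos\omega$ are orthogonal to each other and to the constants. By
Section~\ref{sec:normality}, with Proposition~\ref{prop:local}(iii) applied to the
family $\exp(a\cos\omega+b\cos2\omega)$, the difference between the maxima of
$\ell_n$ on the two arcs converges in law to $(\eta_1^2-\eta_2^2)/2$, where
$\eta_1,\eta_2$ are independent standard normal variables. The MLE therefore lies
near $\pm\pi$ with probability tending to $1/2$.
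\end{remark}

\subsection{LAN Property and Asymptotic Efficiency}

\begin{theorem}\label{thm:3}
Under Assumptions~\ref{as:1}(a), \ref{as:1}(b), \ref{as:2} and \ref{as:3},
$\zeta_n\Rightarrow\Nor_{p+1}(0,\I)$ and, for every $M>0$,
\[
\sup_{|u|\le M}\left|
\log\frac{d\P^n_{\vartheta_0+\Phi_nu}}{d\P^n_{\vartheta_0}}
-u^\top\zeta_n+\frac12u^\top\I u\right|=o_\P(1).
\]
\end{theorem}

This is also proved in Section~\ref{sec:joint}. Efficiency follows in the usual
way. If $u_n\to u$, then Theorems~\ref{thm:2} and \ref{thm:3} and Le Cam's third
lemma \citep[Example 6.7]{vdV} show that
$\Phi_n^{-1}(\widehat\vartheta_n-\vartheta_0)-u_n\Rightarrow\Nor_{p+1}(0,\I^{-1})$
under $\P^n_{\vartheta_0+\Phi_nu_n}$. Passing to subsequences gives the next
result.

\begin{corollary}
Under Assumptions~\ref{as:1}--\ref{as:3}, for every bounded continuous $L$ and
every $M>0$,
\[
\sup_{|u|\le M}\E^n_{\vartheta_0+\Phi_nu}
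L\bigl(\Phi_n^{-1}(\widehat\vartheta_n-\vartheta_0)-u\bigr)
\longrightarrow\E L(\eta),\qquad \eta\sim\Nor_{p+1}(0,\I^{-1}).
\]
\end{corollary}

For symmetric quasi-convex $L\ge0$, the limit is the H\'ajek--Le Cam local minimax
bound. TYZ state the corresponding corollary for unbounded losses too. That
version needs uniform integrability in addition to the three theorems, and we do
not address it.

\begin{remark}\label{rem:self}
Assumption~\ref{as:3} serves only to evaluate $\kappa_n(s_{\theta_0})$. Without
it, Section~\ref{sec:normality} proves Theorems~\ref{thm:2} and \ref{thm:3} with
$\Phi_n$ replaced by $\diag(n^{-1/2}I_p,\kappa_n(s_{\theta_0})^{-1/2})$ and $\I$
by $\diag(\F,1)$.
\end{remark}

\subsection{Comparison with Earlier Proofs}\label{sec:compare}

The table shows what replaces each part of the argument of TYZ.

\begin{center}\small
\begin{tabular}{p{3.1cm}p{6.2cm}p{5.6cm}}
\hline
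Task & TYZ and the results they quote & This paper\\ \hline
Norm bounds & Lemma 5.3 of \citet{D89} and its extension by \citet{LRR}
 & Lemma~\ref{lem:key}\\
Fisher information & Trace approximation for products of Toeplitz matrices and
 inverses & Szeg\H{o}'s theorem and truncation (Lemma~\ref{lem:limit})\\
Uniformity in $\theta$ & Sobolev embedding and cumulant bounds
 & The identity \eqref{eq:resolvent}\\
Consistency & Uniform convergence on one region and a separate argument on its
 complement & One Chernoff bound, valid at every parameter value\\
Unknown mean & Moments of three derivatives of the generalized least squares mean
 & The identities \eqref{eq:profile} and \eqref{eq:mean}\\
The constant $\I_\mu$ & Quoted from \citet{Adenstedt}
 & Proved in Section~\ref{sec:adenstedt}\\ \hline
\end{tabular}
\end{center}

The following ideas are borrowed. Lemma~\ref{lem:key} combines the inequality of
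\citet{Nikolskii} with the Jensen argument behind the trace inequality of
\citet{Berezin}. For bounded functions, Lemma~\ref{lem:limit} is a case of the
known limiting eigenvalue distribution of $\Sigma_n(f)^{-1}\Sigma_n(g)$
\citep{GS,Serra}, and the method of deriving such limits from determinants is
Szeg\H{o}'s. \citet{SW} also obtain information limits from an eigenvalue
distribution, under fixed-domain sampling; they control the outlying eigenvalues
by a low-rank decomposition.

The consistency proof follows the covering scheme of \citet{Wald}. Identity
\eqref{eq:profile} is the formula of \citet{Harville} for the restricted
likelihood. \citet{SSZ} used differencing to remove the mean of a fractional
series, and the preprint \citet{Infill} treats the restricted and profile
likelihoods together under infill asymptotics. The localization step in
Section~\ref{sec:adenstedt} is standard for Christoffel functions; see
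\citet{MNT} and \citet{DT}. What we add is that these devices, together with the
expansion in Proposition~\ref{prop:local}, suffice for every $\alpha<1$.

\section{Examples}\label{sec:examples}

\subsection{Fractional Models}

Section 3 of TYZ discusses the ARFIMA process, fractional Gaussian noise and the
sampled fractional Ornstein--Uhlenbeck process. In terms of the memory parameter
$d$ or the Hurst index $H$, the exponents are $\alpha=2d$, $\alpha=2H-1$ and
$\alpha=\max(2H-1,0)$. Our theorems apply on every compact convex parameter set
on which the conditions of TYZ hold. The last exponent is not differentiable at
$H=1/2$, which does no harm because we use only the continuity of $\alpha$.

\subsection{A Discontinuous Spectral Density}

Let $s_\xi(\omega)=|\omega|^{-\xi}\rho(\omega)$, with $\xi$ in a bounded
subinterval of $(-\infty,1)$. Here $\rho$ is a known even measurable function with
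$C_\iota^{-1}|\omega|^{\iota}\le\rho\le C_\iota|\omega|^{-\iota}$ for every
$\iota>0$. It may have jumps, which the conditions of TYZ exclude.
Assumptions~\ref{as:1} and \ref{as:2} hold with $\alpha(\xi)=\xi$ and
$\psi=(-\log|\omega|,2/\sigma_0)^\top$. Since $\log|\omega|$ has variance one under
the uniform law, Theorem~\ref{thm:1} gives
$\sqrt n(\widehat\xi_n-\xi_0)\Rightarrow\Nor(0,2)$. Remark~\ref{rem:self} covers
the mean even when $\rho$ has no limit at zero.

\section{Conclusion}\label{sec:conclusion}

The asymptotic theory of the exact Gaussian MLE, with unknown mean and arbitrary
memory, follows from Szeg\H{o}'s first limit theorem and one polynomial
inequality. Trace approximations with error rates remain useful for higher-order
expansions, but first-order theory does not require them. It would be
interesting to know whether Lemma~\ref{lem:key} can play the same role when the
spectral density changes with the sample size.

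\begin{thebibliography}{99}\small

\bibitem[Adenstedt(1974)]{Adenstedt}
Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary
random sequence. \emph{Ann. Statist.} 2, 1095--1107.

\bibitem[arXiv:2612.19977(2026)]{Infill}
arXiv:2612.19977 (2026). Efficient estimation for Gaussian fields under infill
asymptotics: a unified theory. Preprint.

\bibitem[Berezin(1972)]{Berezin}
Berezin, F. A. (1972). Covariant and contravariant symbols of operators.
\emph{Math. USSR Izv.} 6, 1117--1151.

\bibitem[Chong and Mies(2025)]{CM}
Chong, C. H. and F. Mies (2025). Likelihood asymptotics of stationary Gaussian
arrays. arXiv:2502.09229.

\bibitem[Cohen et al.(2013)]{CGLL}
Cohen, S., F. Gamboa, C. Lacaux and J.-M. Loubes (2013). LAN property for some
fractional type Brownian motion. \emph{ALEA} 10, 91--106.

\bibitem[Dahlhaus(1989)]{D89}
Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes.
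\emph{Ann. Statist.} 17, 1749--1766.

\bibitem[Dahlhaus(2006)]{D06}
Dahlhaus, R. (2006). Correction: Efficient parameter estimation for self-similar
processes. \emph{Ann. Statist.} 34, 1045--1047.

\bibitem[Danka and Totik(2015)]{DT}
Danka, T. and V. Totik (2015). Christoffel functions with power type weights.
arXiv:1504.03968.

\bibitem[Gatheral et al.(2018)]{GJR}
Gatheral, J., T. Jaisson and M. Rosenbaum (2018). Volatility is rough.
\emph{Quant. Finance} 18, 933--949.

\bibitem[Ginovyan(2026)]{Ginovyan}
Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the
mean of stationary processes. arXiv:2604.17705.

\bibitem[Granger(1980)]{Granger}
Granger, C. W. J. (1980). Long memory relationships and the aggregation of
dynamic models. \emph{J. Econometrics} 14, 227--238.

\bibitem[Grenander and Szeg\H{o}(1958)]{GS}
Grenander, U. and G. Szeg\H{o} (1958). \emph{Toeplitz Forms and Their
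Applications}. University of California Press.

\bibitem[Hannan(1973)]{Hannan}
Hannan, E. J. (1973). The asymptotic theory of linear time-series models.
\emph{J. Appl. Probab.} 10, 130--145.

\bibitem[Harville(1974)]{Harville}
Harville, D. A. (1974). Bayesian inference for variance components using only
error contrasts. \emph{Biometrika} 61, 383--385.

\bibitem[Hosking(1981)]{Hosking}
Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.

\bibitem[Lieberman and Phillips(2004)]{LP}
Lieberman, O. and P. C. B. Phillips (2004). Error bounds and asymptotic expansions
for Toeplitz product functionals of unbounded spectra. \emph{J. Time Ser. Anal.}
25, 733--753.

\bibitem[Lieberman et al.(2012)]{LRR}
Lieberman, O., R. Rosemarin and J. Rousseau (2012). Asymptotic theory for maximum
likelihood estimation of the memory parameter in stationary Gaussian processes.
\emph{Econometric Theory} 28, 457--470.

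\bibitem[M\'at\'e et al.(1991)]{MNT}
M\'at\'e, A., P. Nevai and V. Totik (1991). Szeg\H{o}'s extremum problem on the
unit circle. \emph{Ann. of Math.} 134, 433--453.

\bibitem[Nikol'skii(1951)]{Nikolskii}
Nikol'skii, S. M. (1951). Inequalities for entire functions of finite degree and
their application in the theory of differentiable functions of several variables.
\emph{Trudy Mat. Inst. Steklov.} 38, 244--278.

\bibitem[Serra Capizzano(1998)]{Serra}
Serra Capizzano, S. (1998). An ergodic theorem for classes of preconditioned
matrices. \emph{Linear Algebra Appl.} 282, 161--183.

\bibitem[Simas and Wallin(2026)]{SW}
Simas, A. B. and J. Wallin (2026). Local asymptotic normality for spectral-tail
likelihoods under fixed-domain sampling. arXiv:2610.09105.

\bibitem[Smith et al.(1997)]{SSZ}
Smith, A. A., F. Sowell and S. E. Zin (1997). Fractional integration with drift:
estimation in small samples. \emph{Empirical Economics} 22, 103--116.

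\bibitem[Takabatake(2024)]{T24}
Takabatake, T. (2024). Corrigendum: Error bounds and asymptotic expansions for
Toeplitz product functionals of unbounded spectra. \emph{J. Time Ser. Anal.} 45.

\bibitem[Takabatake, Yu and Zhang(2025)]{TYZ}
Takabatake, T., J. Yu and C. Zhang (2025). Optimal estimation for general Gaussian
processes. arXiv:2509.04987.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.} 20, 595--601.

\bibitem[Yajima(1985)]{Yajima}
Yajima, Y. (1985). On estimation of long-memory time series models.
\emph{Austral. J. Statist.} 27, 303--320.

\end{thebibliography}

\appendix

\section{Appendix: Proofs of the Theorems}\label{app:theorems}

Throughout, $C$ denotes constants that do not depend on $n$, and
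\[
f:=s_{\theta_0},\qquad\Sigma:=\Sigma_n(f),\qquad
\Z:=\Sigma^{-1/2}(\X-\mu_0\one)\sim\Nor_n(0,I).
\]
We use Szeg\H{o}'s first limit theorem, which is the Ces\`aro form of the
Kolmogorov--Szeg\H{o} formula for the prediction error \citep{GS}: \emph{if
$g\ge0$ is even and both $g$ and $\log g$ are integrable, then}
\begin{equation}\label{eq:szego}
\frac1n\log\det\Sigma_n(g)\longrightarrow\Lambda(g):=\frac1{2\pi}\int\log(2\pi g).
\end{equation}

We first remove the mean. Write $\widetilde g:=|1-e^{i\omega}|^2g$. Under
$\P^n_\vartheta$, the differences $\Y:=(X_{j+1}-X_j)_{j<n}$ have law
$\Nor_{n-1}(0,\Sigma_{n-1}(\widetilde s_\theta))$. Let $\widetilde\ell_n(\theta)$
be their log-likelihood. The map $\X\mapsto(X_1,\Y)$ has Jacobian one, and a shift
by $\mu\one$ changes only $X_1$. Hence
$e^{\widetilde\ell_n(\theta)}=\int_\R e^{\ell_n(\theta,\mu)}\,d\mu$. Since $\ell_n$
is quadratic in $\mu$ with second derivative $-\kappa_n(s_\theta)$, evaluating the
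integral gives
\begin{equation}\label{eq:profile}
\max_\mu\ell_n(\theta,\mu)
=\widetilde\ell_n(\theta)+\frac12\log\frac{\kappa_n(s_\theta)}{2\pi}.
\end{equation}

\subsection{Proof of Consistency in Theorem~\ref{thm:1}}\label{sec:consistency}

Put $Q_n(g):=\Y^\top\Sigma_{n-1}(\widetilde g)^{-1}\Y$, which decreases as $g$
increases. Identity \eqref{eq:profile} holds for every value of $\X$. Subtracting
its value at $\X=0$ shows that
\[
\min_\mu\,(\X-\mu\one)^\top\Sigma_n(s_\theta)^{-1}(\X-\mu\one)=Q_n(s_\theta).
\]
Maximizing over $\sigma$ as well, we find that
$\widehat\sigma_n^2=Q_n(s_{\widehat\xi_n})/n$ and that $\widehat\xi_n$ minimizes
\[
L_n(\xi):=\log\frac{Q_n(s_\xi)}n+\frac1n\log\det\Sigma_n(s_\xi).
\]
The right side is unchanged if $s_\xi$ is multiplied by a constant. Since
$Q_n(f)\le|\Z|^2=n+o_\P(n)$, \eqref{eq:szego} gives
\begin{equation}\label{eq:truth}
L_n(\xi_0)\le\Lambda(f)+o_\P(1).
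\end{equation}

\medskip\noindent\textbf{Step 1: a local lower bound.}
Fix $\xi_1\in\overline\Theta_\xi$ and numbers $y<\Lambda(s_{\xi_1})$ and
$0<x<\frac1{2\pi}\int f/s_{\xi_1}$, where the integral may be infinite. We claim
that for some $\delta>0$, with probability tending to one,
\begin{equation}\label{eq:lower}
\frac{Q_n(s_\xi)}n>x\quad\text{and}\quad\frac1n\log\det\Sigma_n(s_\xi)>y
\qquad\text{for all $\xi\in\Theta_\xi$ with $|\xi-\xi_1|<\delta$.}
\end{equation}

Let $g_-$ and $g_+$ be the infimum and supremum of $s_\xi$ over these $\xi$. By
\eqref{eq:lip}, $\log s_{\xi_1}$ is integrable and
$|\log g_\pm-\log s_{\xi_1}|\le C\delta|\omega|^{-1/2}$. The function $g_-$ is
integrable. The function $\widetilde g_+$ is bounded, by
Assumption~\ref{as:1}(b) with $\iota=1$ for $|\omega|\le1$ and by \eqref{eq:lip}
elsewhere. By monotone convergence we can choose first $\delta$ and then $\tau>0$
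so small that
\[
\Lambda(g_-)>y\qquad\text{and}\qquad
\gamma:=\frac1{2\pi}\int\log(1+\tau f/g_+)-\tau x>0.
\]
The second bound in \eqref{eq:lower} follows from $s_\xi\ge g_-$ and
\eqref{eq:szego}. For the first, $Q_n(s_\xi)\ge Q_n(g_+)$, and Markov's inequality
and \eqref{eq:szego} give
\[
\P\bigl(Q_n(g_+)\le nx\bigr)\le e^{n\tau x/2}\,\E e^{-\tau Q_n(g_+)/2}
=e^{n\tau x/2}\left(\frac{\det\Sigma_{n-1}(\widetilde g_+)}
{\det\Sigma_{n-1}(\widetilde g_++\tau\widetilde f)}\right)^{1/2}
=e^{-n\gamma/2+o(n)}.
\]

\medskip\noindent\textbf{Step 2: consistency of $\widehat\xi_n$.}
If $\xi_1\ne\xi_0$, Jensen's inequality and Assumption~\ref{as:1}(c) give
\[
\log\Bigl(\frac1{2\pi}\int f/s_{\xi_1}\Bigr)+\Lambda(s_{\xi_1})>\Lambda(f).
\]
So in Step 1 we can take $\log x+y>\Lambda(f)$. By \eqref{eq:truth} and
\eqref{eq:lower}, with probability tending to one, $L_n>L_n(\xi_0)$ throughout a
neighborhood of $\xi_1$. For each $\varepsilon>0$, finitely many such
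neighborhoods cover the compact set
$\{\xi\in\overline\Theta_\xi:|\xi-\xi_0|\ge\varepsilon\}$. For small
$\varepsilon$, $L_n$ is continuous on the closed ball $|\xi-\xi_0|\le\varepsilon$.
Hence, with probability tending to one, a minimizer exists and every minimizer
lies in that ball.

\medskip\noindent\textbf{Step 3: consistency of $\widehat\sigma_n$.}
Apply \eqref{eq:lower} with $\xi_1=\xi_0$ and $\xi=\widehat\xi_n$. For any
$0<x<\sigma_0^2$ and $y<\Lambda(s_{\xi_0})=\Lambda(f)-\log\sigma_0^2$, with
probability tending to one,
\[
\log x<\log\widehat\sigma_n^2<L_n(\widehat\xi_n)-y\le L_n(\xi_0)-y .
\]
By \eqref{eq:truth}, $\widehat\sigma_n\to\sigma_0$ in probability. \qed

\subsection{Proof of Asymptotic Normality in Theorem~\ref{thm:1}}
\label{sec:normality}

Write $\kappa_n:=\kappa_n(f)$. Introduce the unit vector
$\av:=\kappa_n^{-1/2}\Sigma^{-1/2}\one$ and the matrices
$R_t:=\Sigma^{1/2}\Sigma_n(s_{\theta_0+t})^{-1}\Sigma^{1/2}$ and
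$J:=\diag(\F,1)$. Then $\kappa_n(s_{\theta_0+t})/\kappa_n=\av^\top R_t\av$, and
for $v\in\R$,
\begin{equation}\label{eq:mean}
\ell_n(\theta_0+t,\mu_0+\kappa_n^{-1/2}v)=\ell_n(\theta_0+t,\mu_0)
+v\,\av^\top R_t\Z-\tfrac12v^2\,\av^\top R_t\av .
\end{equation}
The next proposition, proved in Section~\ref{sec:local}, describes each term.

\begin{proposition}\label{prop:local}
Under Assumptions~\ref{as:1}(a) and \ref{as:1}(b), there are $r>0$, random vectors
$S_n$ and symmetric random matrices $F_n=\F+o_\P(1)$ such that, for $|t|\le r$:
\begin{enumerate}
\item[(i)] $\ell_n(\theta_0+t,\mu_0)-\ell_n(\vartheta_0)
=\sqrt n\,t^\top S_n-\frac n2t^\top F_nt+|t|^3O_\P(n)$;
\item[(ii)] $\av^\top R_t\av=1+|t|\,O(n^{1/4})$ and
$\av^\top R_t\Z=\av^\top\Z+|t|\,O_\P(n^{1/4})+|t|^2O_\P(n^{5/8})$;
\item[(iii)] $\Delta_n:=(S_n^\top,\av^\top\Z)^\top\Rightarrow\Nor_{p+1}(0,J)$.
\end{enumerate}
Each $O$ or $O_\P$ term is bounded by a quantity of the stated order that does not
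depend on $t$.
\end{proposition}

\noindent\textbf{Step 1: the local expansion.}
Let $\Psi_n:=\diag(n^{-1/2}I_p,\kappa_n^{-1/2})$ and
$\mathcal L_n(u):=\ell_n(\vartheta_0+\Psi_nu)-\ell_n(\vartheta_0)$. Inserting (i)
and (ii) into \eqref{eq:mean}, with $|t|\le Mn^{-1/2}$ and $|v|\le M$, gives
\begin{equation}\label{eq:lan}
\sup_{|u|\le M}\bigl|\mathcal L_n(u)-u^\top\Delta_n+\tfrac12u^\top Ju\bigr|=o_\P(1)
\qquad\text{for every }M.
\end{equation}
By dominated convergence, $\ell_n$ is three times continuously differentiable near
$\vartheta_0$. Letting $t\to0$ with $n$ fixed in the same formulas identifies its
derivatives. The matrix $-\partial_u^2\mathcal L_n(0)$ has diagonal blocks $F_n$
and $1$, and its off-diagonal block is
$-n^{-1/2}\partial_t(\av^\top R_t\Z)|_{t=0}=O_\P(n^{-1/4})$. Thus
\begin{equation}\label{eq:derivatives}
\partial_u\mathcal L_n(0)=\Delta_n,\qquad-\partial_u^2\mathcal L_n(0)=J+o_\P(1).
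\end{equation}

\medskip\noindent\textbf{Step 2: the rate.}
The family $\widetilde s_\theta$ satisfies Assumptions~\ref{as:1}(a) and
\ref{as:1}(b) with exponent $\alpha-2$, and it has the same $\psi$ and $\F$. So (i)
and (iii) apply to $\widetilde\ell_n$, with sample size $n-1$. Put
$\widehat t:=\widehat\theta_n-\theta_0=o_\P(1)$, and let $\lambda>0$ be the
smallest eigenvalue of $\F$. By \eqref{eq:profile} and (ii), with probability
tending to one,
\begin{align*}
0&\le\widetilde\ell_n(\widehat\theta_n)-\widetilde\ell_n(\theta_0)
+\tfrac12\log(\av^\top R_{\widehat t}\,\av)\\
&\le|\widehat t|\,O_\P(\sqrt n)-\tfrac n2|\widehat t|^2\bigl(\lambda+o_\P(1)\bigr)
+C|\widehat t|\,n^{1/4}.
\end{align*}
Hence $\sqrt n\,\widehat t=O_\P(1)$. Maximizing \eqref{eq:mean} in $v$ and using
(ii) again,
\[
\kappa_n^{1/2}(\widehat\mu_n-\mu_0)
=\frac{\av^\top R_{\widehat t}\,\Z}{\av^\top R_{\widehat t}\,\av}=O_\P(1).
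\]
Therefore $\widehat u:=\Psi_n^{-1}(\widehat\vartheta_n-\vartheta_0)=O_\P(1)$.

\medskip\noindent\textbf{Step 3: the limit law.}
Both $\widehat u$ and $u^*:=J^{-1}\Delta_n$ are bounded in probability. So
\eqref{eq:lan} gives, with probability tending to one,
\[
0\le\mathcal L_n(\widehat u)-\mathcal L_n(u^*)
=-\tfrac12(\widehat u-u^*)^\top J(\widehat u-u^*)+o_\P(1).
\]
Together with (iii), this shows that
\begin{equation}\label{eq:linear}
\Psi_n^{-1}(\widehat\vartheta_n-\vartheta_0)=J^{-1}\Delta_n+o_\P(1)
\Rightarrow\Nor_{p+1}(0,J^{-1}).
\end{equation}
The first $p$ coordinates give Theorem~\ref{thm:1}. \qed

\subsection{Proof of Theorems~\ref{thm:2} and \ref{thm:3}}\label{sec:joint}

It remains to change the normalization. The following asymptotic formula is due to
\citet{Adenstedt}. We prove it in Section~\ref{sec:adenstedt}.

\begin{proposition}\label{prop:kappa}
Under Assumptions~\ref{as:1}(b) and \ref{as:3},
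$n^{\alpha_0-1}\kappa_n\to\I_\mu$.
\end{proposition}

Thus $T_n:=\Psi_n^{-1}\Phi_n$ converges to $T:=\diag(I_p,\I_\mu^{1/2})$, and
$TJT=\I$. By \eqref{eq:derivatives},
$\zeta_n=T_n\Delta_n\Rightarrow\Nor_{p+1}(0,\I)$ and $\I_n=\I+o_\P(1)$. Replacing
$u$ by $T_nu$ in \eqref{eq:lan} gives Theorem~\ref{thm:3}. Multiplying
\eqref{eq:linear} by $T_n^{-1}$ gives
$\Phi_n^{-1}(\widehat\vartheta_n-\vartheta_0)=\I^{-1}\zeta_n+o_\P(1)$, and
Theorem~\ref{thm:2} follows. \qed

\section{Supplement: Lemmas and Proofs of the Propositions}\label{app:lemmas}

\subsection{Two Useful Lemmas}

For a real even function $h$ with $hf$ integrable, define the symmetric matrix
\[
A(h):=\Sigma^{-1/2}\Sigma_n(hf)\Sigma^{-1/2}.
\]
The map $A$ is linear and order preserving, and $A(1)=I$. We write $\|\cdot\|_F$
and $\|\cdot\|_{\mathrm{op}}$ for the Frobenius and operator norms.

\begin{lemma}\label{lem:key}
There are $b\in(0,1)$ and $C$, depending only on $f$, such that
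$f\le C|\omega|^{-b}$ and
\[
\Tr\phi(A(h))\le Cn\int\phi(h)\,|\omega|^{-b}
\]
for every nonnegative convex function $\phi$ on an interval containing the values
of $h$.
\end{lemma}

\begin{proof}
Since $\alpha_0<1$, there is an integer $k\ge0$ with $0<\alpha_0+k/2<1$. Put
$w:=|1-e^{i\omega}|^{k/2}$. Assumption~\ref{as:1}(b) with small $\iota$ gives
\[
C^{-1}w\le f\le Cw\,|\omega|^{-b},\qquad b:=\alpha_0+k/2+\iota<1.
\]
Let $P$ be a complex polynomial in $e^{i\omega}$ of degree less than $n$. The
polynomial $U:=(1-e^{i\omega})^kP^4$ has at most $4n+k$ coefficients, each bounded
by $\int|U|$. Hence
\[
\sup|U|\le(4n+k)\int|U|\le(4n+k)\,\sup|U|^{1/2}\int|U|^{1/2}.
\]
As $|U|^{1/2}=w|P|^2$, this says that $w|P|^2\le(4n+k)\int w|P|^2$. Therefore
\begin{equation}\label{eq:nik}
f(\omega)|P(\omega)|^2\le Cn|\omega|^{-b}\int|P|^2f .
\end{equation}

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A(h)$ with eigenvalues
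$\lambda_j$, and let $P_j:=P_{\Sigma^{-1/2}v_j}$. By \eqref{eq:form}, the $P_j$ are
orthonormal in $L^2(f\,d\omega)$ and $\lambda_j=\int h|P_j|^2f$. For fixed
$\omega$, applying \eqref{eq:nik} to $P=\sum_j\overline{P_j(\omega)}P_j$ gives
$f(\omega)\sum_j|P_j(\omega)|^2\le Cn|\omega|^{-b}$. Each $|P_j|^2f$ is a
probability density, so Jensen's inequality yields
\[
\sum_j\phi(\lambda_j)\le\int\phi(h)\,f\sum_j|P_j|^2
\le Cn\int\phi(h)\,|\omega|^{-b}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:limit}
If $\int h^2|\omega|^{-b}<\infty$, then
$n^{-1}\|A(h)\|_F^2\to\frac1{2\pi}\int h^2$.
\end{lemma}

\begin{proof}
Suppose first that $|h|\le M$, so that the eigenvalues $\lambda_j$ of $A(h)$ lie in
$[-M,M]$. For $0<\tau<1/M$ we have
$\det(I\pm\tau A(h))=\det\Sigma_n((1\pm\tau h)f)/\det\Sigma$. Multiplying these two
identities and using \eqref{eq:szego},
\[
\frac1n\sum_j\log(1-\tau^2\lambda_j^2)\longrightarrow
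\frac1{2\pi}\int\log(1-\tau^2h^2).
\]
As $\tau\to0$, $-\tau^{-2}\log(1-\tau^2x^2)\to x^2$ uniformly on $[-M,M]$. This
proves the claim for bounded $h$.

In general, put $h_M:=h\mathbf 1_{\{|h|\le M\}}$. Lemma~\ref{lem:key} gives
$n^{-1}\|A(h)-A(h_M)\|_F^2\le C\int(h-h_M)^2|\omega|^{-b}$. The right side does not
depend on $n$ and tends to zero as $M\to\infty$. The triangle inequality
completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}\label{sec:local}

\noindent\textbf{An envelope.}
Let $g_t:=s_{\theta_0+t}/f$, so that $R_t=A(g_t)^{-1}$. At $t=0$ this function
equals $1$ and has gradient $\psi$; let $\chi$ be its Hessian there. Use
Assumption~\ref{as:1}(b) with $3\iota=(1-b)/13$, and choose $r\le1$ so small that
the ball $|t|\le r$ corresponds to interior points with
$|\alpha(\xi)-\alpha_0|\le\iota$. For a large constant $C$, the function
\[
G:=C|\omega|^{-(1-b)/13}\ge1
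\]
then dominates $1/g_t$ and the derivatives of $t\mapsto g_t$ of orders one, two and
three in every unit direction, for all $|t|\le r$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|g_t-1|\le|t|G,\qquad|g_t-1-t^\top\psi|\le|t|^2G,\qquad
\bigl|g_t-1-t^\top\psi-\tfrac12t^\top\chi t\bigr|\le|t|^3G .
\end{equation}
Since $\int G^{12}|\omega|^{-b}<\infty$, Lemma~\ref{lem:key} with $\phi(x)=|x|^q$
shows that
\begin{equation}\label{eq:norms}
|h|\le G^3\quad\Longrightarrow\quad\Tr|A(h)|^q\le Cn\ \ (q=1,2,4),
\qquad\|A(h)\|_{\mathrm{op}}\le Cn^{1/4}.
\end{equation}

Define the norm $\|x\|_*^2:=x^\top A(G^3)x$, which does not depend on $t$. We claim
that, for $|h|,|h'|\le G$ and $|t|\le r$,
\begin{equation}\label{eq:bilinear}
|x^\top A(h)y|\le\|x\|_*\|y\|_*,\qquad
|x^\top A(h')R_tA(h)y|\le\|x\|_*\|y\|_* .
\end{equation}
Indeed, \eqref{eq:form} and the Cauchy--Schwarz inequality give, for $g>0$,
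\[
(x^\top A(h)y)^2\le x^\top A(g)x\cdot y^\top A(h^2/g)y .
\]
The choice $g=G$ proves the first bound. The choice $g=g_t$ and $x=R_tA(h)y$ gives
$|R_t^{1/2}A(h)y|^2\le y^\top A(h^2/g_t)y\le\|y\|_*^2$, which implies the second.

\medskip\noindent\textbf{An identity.}
Write
\[
B_j:=A(\psi_j),\qquad B:=\sum_jt_jB_j,\qquad D:=A(g_t-1),\qquad N:=D-B,\qquad
R:=R_t=(I+D)^{-1}.
\]
By \eqref{eq:taylor}, each of $D/|t|$ and $N/|t|^2$ has the form $A(h)$ with
$|h|\le G$, and so does $B/|t|$. From $R=I-DR=I-RD$ we get $R=I-D+DRD$ and
$DRD=NRD+B(D-DRD)$. Thus
\begin{equation}\label{eq:resolvent}
R=I-D+DRD=I-D+B^2+(NRD+BN-BDRD).
\end{equation}

\medskip\noindent\textbf{Proof of (i).}
We have
\begin{equation}\label{eq:ratio}
2\{\ell_n(\theta_0+t,\mu_0)-\ell_n(\vartheta_0)\}=-\log\det(I+D)-\Z^\top(R-I)\Z .
\end{equation}
All remainders will be controlled by
\[
V_n:=n+\|\Z\|_*^2+\sum_j\|B_j\Z\|_*^2 .
\]
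By \eqref{eq:norms}, $\E V_n\le n+\Tr A(G^3)+\sum_j\|B_j^2\|_F\|A(G^3)\|_F\le Cn$,
so $V_n=O_\P(n)$.

For the quadratic form, apply \eqref{eq:bilinear} to the three terms in
parentheses in \eqref{eq:resolvent}. Since $\|B\Z\|_*\le|t|V_n^{1/2}$,
\[
\bigl|\Z^\top(R-I+D-B^2)\Z\bigr|
\le|t|^3\|\Z\|_*^2+2|t|^2\|B\Z\|_*\|\Z\|_*\le3|t|^3V_n .
\]

For the determinant, let $\phi(x):=|\log x-(x-1)+\frac12(x-1)^2|$ on $(0,\infty)$.
Its derivative $\operatorname{sgn}(x-1)(x-1)^2/x$ is increasing. So $\phi$ is
convex, $\phi(x)\le|x-1|^3/x$, and $\phi(g_t)\le|t|^3G^4$. Lemma~\ref{lem:key} and
\eqref{eq:norms} now give
\begin{gather*}
\bigl|\log\det(I+D)-\Tr D+\tfrac12\Tr D^2\bigr|\le\Tr\phi(A(g_t))\le Cn|t|^3,\\
|\Tr D^2-\Tr B^2|\le\|N\|_F\|D+B\|_F\le Cn|t|^3 .
\end{gather*}

Write $[M]:=\Z^\top M\Z-\Tr M$. Up to an error of at most $C|t|^3V_n$, the right
side of \eqref{eq:ratio} therefore equals $[D]-[B^2]-\frac12\Tr B^2$. By
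\eqref{eq:taylor}--\eqref{eq:bilinear}, we may replace $[D]$ by
$[B]+\frac12[A(t^\top\chi t)]$ with an error of the same size. This is (i), with
\[
(S_n)_j:=\frac{[B_j]}{2\sqrt n},\qquad
(F_n)_{jk}:=\frac{\Tr B_jB_k}{2n}+\frac{[B_jB_k]}n-\frac{[A(\chi_{jk})]}{2n}.
\]
The first term of $(F_n)_{jk}$ tends to $\F_{jk}$, by Lemma~\ref{lem:limit} and
polarization. The other two are $O_\P(n^{-1/2})$ by \eqref{eq:norms}, because
$\E([M]^2)\le2\|M\|_F^2$ and $\|B_jB_k\|_F^2\le\|B_j^2\|_F\|B_k^2\|_F$.

\medskip\noindent\textbf{Proof of (ii).}
By \eqref{eq:norms}, $\|\av\|_*^2\le Cn^{1/4}$. Applying \eqref{eq:bilinear} to
$R-I=-D+DRD=-B-N+DRD$ gives
\[
|\av^\top R\av-1|\le2|t|\,\|\av\|_*^2,\qquad
|\av^\top(R-I)\Z|\le|t|\sum_j|\av^\top B_j\Z|+2|t|^2\|\av\|_*V_n^{1/2}.
\]
Each $\av^\top B_j\Z$ is centered normal with standard deviation at most
$\|B_j\|_{\mathrm{op}}\le Cn^{1/4}$. This proves (ii).

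\medskip\noindent\textbf{Proof of (iii).}
Fix $u\in\R^p$ and $v\in\R$. Let $\lambda_j$ be the eigenvalues of
$A(u^\top\psi)/(2\sqrt n)$, and let $a_j$ be the coordinates of $\av$ in an
orthonormal eigenbasis. Then $\sum_ja_j^2=1$ and
\[
u^\top S_n+v\,\av^\top\Z=\sum_j\{\lambda_j(W_j^2-1)+va_jW_j\},
\]
where the $W_j$ are independent standard normal variables. We have
$\max_j|\lambda_j|\le C|u|n^{-1/4}$ by \eqref{eq:norms}, and
$\sum_j\lambda_j^2\to\frac12u^\top\F u$ by Lemma~\ref{lem:limit}. Hence, for large
$n$,
\[
\log\E e^{u^\top S_n+v\av^\top\Z}
=\sum_j\left\{-\lambda_j-\frac12\log(1-2\lambda_j)
+\frac{v^2a_j^2}{2(1-2\lambda_j)}\right\}
\longrightarrow\frac12u^\top\F u+\frac12v^2 .
\]
Convergence of the moment generating functions gives (iii). \qed

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{sec:adenstedt}

\noindent\textbf{Step 1: the pure power.}
Write $z=e^{i\omega}$, $w:=|1-z|^{-\alpha_0}$, $k_n:=\kappa_n(w)$ and
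$\langle P,U\rangle:=\int P\overline Uw$. In this step polynomials are functions of
$z$. Let $K_n$ be the polynomial with coefficient vector $\Sigma_n(w)^{-1}\one$. By
\eqref{eq:form},
\[
K_n(1)=k_n,\qquad\langle P,K_n\rangle=P(1)\quad\text{whenever }\deg P<n .
\]
Since $\alpha_0<1$, the function $(1-z)w$ is absolutely continuous on the circle,
and
\[
-i\frac d{d\omega}\{(1-z)w\}=\Bigl\{\frac{\alpha_0}2(1+z)-z\Bigr\}w .
\]
The derivative in $\omega$ of $(1-z)wK_n\overline{K_{n+1}}$ integrates to zero.
Using $(1-z)\bar z=\overline{z-1}$, this reads
\[
\Bigl\langle\Bigl\{\frac{\alpha_0}2(1+z)-z\Bigr\}K_n+(1-z)zK_n',\,K_{n+1}\Bigr\rangle
=\bigl\langle K_n,\,(z-1)K_{n+1}'\bigr\rangle .
\]
The first argument on the left has degree at most $n$, so the left side is its
value at $z=1$, namely $(\alpha_0-1)k_n$. On the right,
$(z-1)K_{n+1}'=nK_{n+1}+U$ with $\deg U<n$ and $U(1)=-nk_{n+1}$, so the right side
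is $nk_n-nk_{n+1}$. Therefore $nk_{n+1}=(n+1-\alpha_0)k_n$. The beta integral gives
$1/k_1=\int w=2\pi\Gamma(1-\alpha_0)/\Gamma(1-\alpha_0/2)^2$, and so
\begin{equation}\label{eq:pure}
k_n=k_1\frac{\Gamma(n+1-\alpha_0)}{\Gamma(2-\alpha_0)\Gamma(n)}
\sim\frac{\mathrm B(1-\alpha_0/2,1-\alpha_0/2)}{2\pi\Gamma(1-\alpha_0)}\,
n^{1-\alpha_0}.
\end{equation}

\medskip\noindent\textbf{Step 2: localization.}
Let $g:=f/(\sigma_0^2c_0)$. By Assumptions~\ref{as:1}(b) and \ref{as:3}, the ratios
$g/w$ and $w/g$ are bounded and tend to one at $\omega=0$. Hence
\[
\delta_m:=\sup_{\omega\ne0}\,\max(g/w,w/g)\cos^{2m}(\omega/2)\longrightarrow1
\qquad(m\to\infty).
\]
By the Cauchy--Schwarz inequality,
$1/\kappa_n(g)=\min\{\int|P_x|^2g:\one^\top x=1\}$, and likewise for $w$.
Multiplying a polynomial by $((1+z)/2)^m$ preserves the sum of its coefficients,
raises its degree by $m$, and multiplies its squared modulus by
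$\cos^{2m}(\omega/2)$. Doing this to the minimizer for either weight gives a
competitor for the other. Thus, for $n>m$,
\[
\delta_m^{-1}k_{n-m}\le\kappa_n(g)\le\delta_mk_{n+m}.
\]
Let $n\to\infty$ and then $m\to\infty$. By \eqref{eq:pure}, $\kappa_n(g)\sim k_n$.
Since $\kappa_n=\kappa_n(g)/(\sigma_0^2c_0)$, the proposition follows. \qed

\end{document}
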